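# Testing for explosive GARCH periods under arbitrary parameter change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a test of the hypothesis that a time-varying GARCH$(r,s)$ process has persistence at most one at every time point. Under this hypothesis all coefficients may change at each step, and the intercept need not be bounded. The alternative is a period of unknown position and length in which the coefficients are nearly constant and the persistence is at least $1+\delta$. The test holds its level in finite samples. It detects and dates such a period once its length is of order $\delta^{-2}\log n$, with or without strict stationarity. This order cannot be improved even when the null is a single known Gaussian model. Apart from moment bounds, the only feature of the innovation law that is needed is its kurtosis. We estimate it under the assumption that the coefficients are nearly constant on one stretch of the same order of length, whose position may be unknown. The key tool is a quadratic polynomial in $r+s+1$ consecutive squared returns. Its conditional mean never exceeds the current persistence, and equals it when a working model is correct. The coefficients may even depend on past returns if they are fixed $r+s+1$ steps ahead. With $r+s$ steps, no test has power against mildly explosive models.

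## 1. Introduction

A GARCH model fitted to a turbulent period often has coefficients that sum to one or more. One reading is that volatility feeds on itself explosively. Another is that the dynamics are stable throughout, and that the fit has mistaken changing parameters for persistence. Diebold (1986), Lamoureux and Lastrapes (1990), Mikosch and Stărică (2004) and Hillebrand (2005) show how easily neglected changes inflate the estimated persistence. Evidence for an explosive period therefore has to exclude the second reading.

Consider the model of Bollerslev (1986) with time-varying parameters,

$$
X_i=\sigma_i\zeta_i,\qquad 
\sigma_i^2=\alpha_0(i)+\sum_{j=1}^r\alpha_j(i)X_{i-j}^2+\sum_{k=1}^s\beta_k(i)\sigma_{i-k}^2, \tag{1}
$$

where $r,s\ge1$. Its persistence at time $i$ is $\pi(i)=\sum_{j\ge1}\alpha_j(i)+\sum_k\beta_k(i)$. The second reading is the hypothesis

$$
H_0:\quad \pi(i)\le 1\ \text{ for all } i. \tag{2}
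$$

Richter, Wang and Wu (2018, Section 2) pose the problem of testing pointwise stability against an explosive period. The test they develop answers a narrower question; see also Richter, Wang and Wu (2023). Its null has constant parameters, the period occupies a fixed fraction of the sample, and both regimes are strictly stationary.

Other work relaxes some of these conditions. Jensen and Rahbek (2004), Chan and Ng (2009) and Francq and Zakoïan (2012) allow nonstationarity, with constant parameters. Horváth, Trapani and Wang (2024) monitor a GARCH(1,1) process for switches between stationary and explosive regimes, again under a null of constancy. Dahlhaus and Subba Rao (2006) and Karmakar, Richter and Wu (2022) treat smooth parameter curves. Under (2), however, there are $r+s+1$ free parameters per observation, and none can be estimated consistently. We are not aware of an earlier test with nontrivial power that is valid under (2), even for Gaussian GARCH(1,1).

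We show that (2) can be tested at the rate of a parametric problem.

1. We give lower confidence bounds for the largest persistence in a window. They hold in finite samples, simultaneously for all windows, under arbitrary parameter change (Theorem 3.3).
2. On a period of length $m$ with nearly constant parameters, the bounds are accurate to order $\sqrt{\log n/m}$ (Theorem 3.4). This gives detection, dating and online monitoring, without any condition on the Lyapunov exponent.
3. The bounds use the kurtosis of the innovations. It can be estimated accurately enough if the sample contains one such period anywhere (Theorem 3.5).
4. The rate is optimal (Theorem 3.7), and so is the delay with which the coefficients may react to past returns (Theorem 3.8).

The construction has two parts. An autocovariance of residuals from a working model estimates $\pi(i)$ with a bias of unknown sign. We prove that, however the parameters move, the upward bias is at most a constant times the *squared* error of the working variance. That squared error can be estimated from fourth powers of the returns, and subtracting a multiple of the estimate makes the bias nonpositive. Since the correction is of second order, it does not affect the rate.

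Several ingredients are known. Autocovariance estimators for GARCH are studied by Kristensen and Linton (2006). The link between unobserved variation in variance and kurtosis goes back at least to Clark (1973). Estimating a squared error from a known noise level underlies the confidence sets of Baraud (2004) and Robins and van der Vaart (2006). Donoho (1988) shows that one-sided inference can survive in models too large for two-sided inference. We scan windows in the spirit of Dümbgen and Spokoiny (2001), and control heavy tails by truncation in the spirit of Catoni (2012).

Throughout, $L=r+s+1$, $\theta(i)=(\alpha_0(i),\dots,\alpha_r(i),\beta_1(i),\dots,\beta_s(i))'$, and intervals consist of integers. We fix an error probability $a\in(0,1/8]$ and write $y=\log(n/a)$ for a sample of size $n$. For $\lambda>0$ let $[W]_\lambda=\max(W,-1/\lambda)$. The positive constants $c,C$ may change from line to line. They, and those implicit in $O(\cdot)$, depend only on $r,s$ and the objects $H,\Theta,K,\mu_0$ of Section 3.

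Section 2 describes the test for GARCH(1,1). Section 3 states the results for general orders, and Section 4 concludes. The proofs are in Section 5.

## 2. A test of pointwise stability for GARCH(1,1)

Choose constant working parameters, and compute a working variance from the data by

$$h_i=\alpha_0+\alpha_1X_{i-1}^2+\beta_1h_{i-1}.$$

We do not assume that this model is correct. On a block $\tau+1,\tau+2,\tau+3$, put

$$
x_j=\frac{X_{\tau+j}^2}{h_{\tau+1}},\qquad g_j=\frac{h_{\tau+j}}{h_{\tau+1}},\qquad e_j=x_j-g_j,
$$
$$
v_j=\frac{\sigma_{\tau+j}^2}{h_{\tau+1}},\qquad u_j=v_j-g_j. \tag{3}
$$

The quantities in the first line are observed. Suppose for now that the innovations are i.i.d. with $\mathbb E\zeta_i^2=1$ and $\mathbb E\zeta_i^4=\mu$.

Subtracting the two variance recursions gives

$$u_3-\beta_1u_2=\Delta_0+\Delta_1x_2+\Delta_2v_2,$$

where $\Delta$ is the error in the parameters at time $\tau+3$, with the intercept rescaled. If the working variance is nearly correct, then $e_1$ has mean near zero and covariance near $\alpha_1(\mu-1)$ with both $x_2$ and $v_2$. This suggests estimating $\Delta_1+\Delta_2$ by

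$$\Lambda=\frac{e_1(e_3-\beta_1e_2)}{\alpha_1(\mu-1)}.$$

Next, $x_j^2-\mu(2x_jg_j-g_j^2)$ has conditional mean exactly $\mu u_j^2$. For suitable constants $\Gamma$ and $\vartheta$ we therefore use

$$
T=\alpha_1+\beta_1+\Lambda-\Gamma\sum_{j=1}^3\vartheta^{j-1}\{x_j^2-\mu(2x_jg_j-g_j^2)\}.
$$

Theorem 3.2 shows that the conditional mean of $T$ is at most $\pi(\tau+3)$ for every parameter path and every working model. A poor working model can lose power, but it cannot create persistence. The test proceeds as follows.

- **Step 1.** Take $\mu$ to be the kurtosis, or its estimate from Section 3.3.
- **Step 2.** Split each window into blocks of length three. For each working model on a grid, average the truncated values of $T$.
- **Step 3.** Maximize over the grid and subtract the margin in (6).
- **Step 4.** Flag every window whose value exceeds one. Reject (2) if any window is flagged.
- **Step 5.** Date the onset by the earliest right endpoint of a flagged window, and the end by the latest left endpoint.

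## 3. A test of pointwise stability for GARCH$(r,s)$

Fix $H\in[0,\infty)^L$ with first entry zero, and from now on let $\pi(i)=H'\theta(i)$. We test whether $\pi(i)\le\bar c$ for all $i$. Hypothesis (2) has $H=(0,1,\dots,1)'$ and $\bar c=1$.

**Assumption 3.1.** Model (1) holds for $i\ge1$. There is a filtration $(\mathcal F_i)$, with $\mathcal F_i=\mathcal F_0$ for $i<0$, such that the initial values are $\mathcal F_0$-measurable and the following hold for known constants $K$ and $\mu_0>1$.

- **(A1)** $\zeta_i$ is $\mathcal F_i$-measurable, $\mathbb E[\zeta_i^2|\mathcal F_{i-1}]=1$ and $\mathbb E[\zeta_i^8|\mathcal F_{i-1}]\le K$.
- **(A2)** $\mu_4(i):=\mathbb E[\zeta_i^4|\mathcal F_{i-1}]\ge\mu_4$ for a nonrandom number $\mu_4\ge\mu_0$.
- **(A3)** $\theta(i)$ has nonnegative entries and is $\mathcal F_{i-L}$-measurable.

Note that $\mu_4(i)\le\sqrt K$. Condition (A3) holds for every nonrandom path of nonnegative parameters. It also holds for every such path that is independent of the innovations, since the path can be included in $\mathcal F_0$. This covers arbitrary breaks, exogenous regime switching and exogenous stochastic volatility.

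Let $\mathcal A_\theta(z)=\sum_{j=1}^r\alpha_jz^j$ and $\mathcal B_\theta(z)=1-\sum_{k=1}^s\beta_kz^k$. Fix a compact set $\Theta\subset(0,\infty)^L$ on which these two polynomials have no common root. It may contain parameters with negative, zero or positive Lyapunov exponent. Our working parameters lie in $\Theta$, but Assumption 3.1 does not require this of $\theta(i)$.

### 3.1 A one-sided estimator of the persistence

Fix $\theta\in\Theta$ and a block $(\tau,\tau+L]$. On the block let

$$h_i=\alpha_0+\sum_{j=1}^r\alpha_jX_{i-j}^2+\sum_{k=1}^s\beta_kh_{i-k}, \tag{4}$$

with arbitrary nonnegative $\mathcal F_\tau$-measurable starting values. We use the notation (3) for $j=1,\dots,L$.

Define $\psi_l$ by $\mathcal A_\theta/(\mathcal B_\theta-\mathcal A_\theta)=\sum_{l\ge1}\psi_lz^l$. Substituting $x_j=g_j+e_j$ in (4) gives

$$g_j=\bar g_j+\sum_{l=1}^{j-1}\psi_{j-l}e_l,$$

where $\bar g_j$ is the forecast of $g_j$ made by the working model at time $\tau$. Hence

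$$
Y:=(1,x_{L-1},\dots,x_{L-r},g_{L-1},\dots,g_{L-s})'=Y_0+\sum_{j=1}^{L-1}Y_je_j,
$$

where $Y_0$ is $\mathcal F_\tau$-measurable and $Y_1,\dots,Y_{L-1}$ depend only on $\theta$. By Lemma 5.1 there are unique numbers $d_j$ with $\sum_{j=1}^{L-1}d_jY_j=H$.

For a trial kurtosis $\mu\in[\mu_0,\sqrt K]$, define recursively

$$V_j=(\mu-1)\Big(\bar g_j^2+\sum_{l=1}^{j-1}\psi_{j-l}^2V_l\Big),$$

which is the variance of $e_j$ under the working model. Put

$$
\Lambda=\sum_{j=1}^{L-1}\frac{d_j}{V_j}\,e_j\Big(e_L-\sum_{k=1}^{s\wedge(L-j-1)}\beta_ke_{L-k}\Big),
$$
$$
Q=\sum_{j=1}^L\vartheta^{j-1}\{x_j^2-\mu(2x_jg_j-g_j^2)\},\qquad T=H'\theta+\Lambda-\Gamma Q. \tag{5}
$$

For $r=s=1$ and $H=(0,1,1)'$ this is the statistic of Section 2.

**Theorem 3.2 (One-sided bias).** There are constants $\vartheta,\Gamma>0$ and $A\ge1$ such that the following holds under Assumption 3.1, for all $\theta\in\Theta$ and $\mu\in[\mu_0,\mu_4]$. The variable $D=\mathbb E[Q|\mathcal F_\tau]$ is nonnegative, and

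1. $\mathbb E[T|\mathcal F_\tau]\le\pi(\tau+L)-D$;
2. $T\le A$ and $\mathbb E[T^2|\mathcal F_\tau]\le A^2(1+D)^2$;
3. if $\theta(\tau+L)$ is within sup-distance one of $\Theta$, then $\mathbb E[T|\mathcal F_\tau]\ge\pi(\tau+L)-CD$.

If $h_i=\sigma_i^2$ and $\mu_4(i)=\mu$ on the block, then $D=0$ and $\mathbb E[T|\mathcal F_\tau]=\pi(\tau+L)$.

### 3.2 Simultaneous confidence bounds

A *window* is an interval $I=(t,t+\ell]$ with $t\ge L$ and $\ell=NL$, so that it consists of $N$ blocks. Let $\mathcal H_I$ be the family of working variances (4) on $I$ with the following specifications:

- $\theta$ ranges over a fixed $1/\ell$-net of $\Theta$ with at most $C\ell^L$ points;
- the starting values are $h_{t+1-k}=\nu_kX_{t+1-k}^2$, with $\nu_k\in\{0,1/\ell,\dots,2\}$ for $k=1,\dots,s$.

We write $|\mathcal H_I|$ for the number of pairs $(\theta,\nu)$. Let $\mathcal M_\ell=(\mu_0+\ell^{-1}\mathbb N_0)\cap[\mu_0,\sqrt K]$, and set

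$$
y_I=\log\frac{4(t+\ell)^3|\mathcal H_I||\mathcal M_\ell|}{a},\qquad \lambda_I=\sqrt{y_I/N}.
$$

Then $y_I\le Cy$ for $I\subset[1,n]$. Call $I$ *admissible* if $\lambda_I\le1/(72A^3)$. For such windows define

$$
\underline\pi(I,\mu)=\max_{h\in\mathcal H_I}\frac1N\sum_{b=1}^N[T_b]_{\lambda_I}-(2A^2+1)\lambda_I. \tag{6}
$$

Here $T_b$ is (5) on the $b$th block, with $\mu$ rounded down to $\mathcal M_\ell$.

**Theorem 3.3 (Coverage).** Let Assumption 3.1 hold. With probability at least $1-a$,

$$\underline\pi(I,\mu)\le\max_{i\in I}\pi(i)$$

for all admissible windows $I\subset\mathbb N$ and all $\mu\in[\mu_0,\mu_4]$.

To describe the accuracy of these bounds, call a nonrandom interval $E\subset[1,n]$ of length $m$ *steady* if there is a nonrandom $\theta^*\in\Theta$ such that, almost surely,

$$\max_{i\in E}|\theta(i)-\theta^*|_\infty\le\varepsilon_m:=(my^3)^{-1/4}.$$

An interval with a constant parameter in $\Theta$ is steady, and subintervals of steady intervals are steady.

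**Theorem 3.4 (Accuracy).** Let Assumption 3.1 hold. Let $E$ be a steady interval of length $m\ge Cy$ on which $\mu_4(i)=\mu_4$. With probability at least $1-a$ there is an admissible window $I\subset E$ such that, for all $\mu\in[\mu_0,\mu_4]$,

$$
\underline\pi(I,\mu)\ge\min_{i\in E}\pi(i)-C\Big(\sqrt{y/m}+\mu_4-\mu\Big).
$$

The result is uniform in the parameter path outside $E$ and in the level of volatility at which $E$ begins.

### 3.3 Estimation of $\mu_4$

A wrong working variance can only increase the apparent kurtosis. We therefore look for the smallest kurtosis that is compatible with some part of the sample.

Given $m_0$, put $\ell=L\lfloor m_0/(2L)\rfloor$ and let $J$ range over the windows of length $\ell$ in $[1,n]$. Set

$$y_0=\log(4n^3|\mathcal H_J||\mathcal M_\ell|/a),\qquad\lambda=\sqrt{y_0/\ell}.$$

For $h\in\mathcal H_J$ let $z_i=X_i^2/h_i$ and $W_i(\mu)=\mu(2z_i-1)-z_i^2$. Define $\hat\mu$ as the smallest $\mu\in\mathcal M_\ell$ for which

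$$\max_J\max_{h\in\mathcal H_J}\frac1\ell\sum_{i\in J}[W_i(\mu)]_\lambda\ge-\Gamma'\lambda, \tag{7}$$

and as $\mu_0$ if there is none.

**Theorem 3.5 (Estimation of the kurtosis).** There is a constant $\Gamma'$ such that the following holds. Let Assumption 3.1 hold with $\mu_4(i)=\mu_4$ for all $i$, and suppose that $[1,n]$ contains a steady interval of length $m_0\ge Cy$. Then, with probability at least $1-a$,

$$\mu_4-C\sqrt{y/m_0}\le\hat\mu\le\mu_4.$$

We can now state the main consequence. An admissible window $I\subset[1,n]$ is *flagged* if $\underline\pi(I,\mu)>\bar c$. For $0<\delta\le1$ and a sufficiently large constant $C_1$, put

$$m_\delta=\big\lceil C_1\delta^{-2}\log(n/a)\big\rceil .$$

**Corollary 3.6 (Testing and dating).** Let Assumption 3.1 hold with $\mu_4(i)=\mu_4$ for all $i$. Use either $\mu=\mu_4$, or $\mu=\hat\mu$ under the conditions of Theorem 3.5.

1. With probability at least $1-2a$, every flagged window contains a time at which $\pi(i)>\bar c$. In particular, the test has level $2a$.
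2. Suppose that $\pi(i)\ge\bar c+\delta$ on a steady interval $E$ of length at least $m_\delta$. If $\hat\mu$ is used, let $m_0\ge m_\delta$. With probability at least $1-3a$, both the first and the last $m_\delta$ points of $E$ contain a flagged window.
3. If in addition $\pi(i)\le\bar c$ outside $E$, then with probability at least $1-4a$ the two dates in Step 5 of Section 2 are within $m_\delta$ of the endpoints of $E$.

The test does not use $\delta$, $\theta^*$ or $E$. If $\mu_4$ is known, it does not use $n$ either, and can be run online. By Theorem 3.3 the probability of ever raising a false alarm is then at most $a$.

For fixed $\delta$, periods of logarithmic length are detected. The coefficients may also move by an amount of order $\sqrt\delta/y$ within a period of length $m_\delta$. Richter, Wang and Wu (2018) conjecture that their test remains consistent against nonstationary alternatives when the first entry of $H$ vanishes. Corollary 3.6 establishes that property for the present test; it makes no claim about their statistic.

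### 3.4 Optimality

In this subsection $H=(0,1,\dots,1)'$ and $\bar c=1$, and the innovations are i.i.d. standard normal.

**Theorem 3.7 (The rate).** Let $\theta^\circ\in\Theta$ have persistence one, let $0<\delta\le\alpha_1^\circ/2$, and suppose that $\theta^\delta=\theta^\circ+\delta(0,1,0,\dots,0)'\in\Theta$. Suppose that $B:=\lfloor n/(2m+2L)\rfloor\ge1$ and

$$m\le(\alpha_1^\circ/\delta)^2\log\frac{B}{8a}.$$

Then there is a nonrandom parameter path that satisfies (2), equals $\theta^\circ$ on the first half of the sample, and has the following property. Every test of level $a$ for this single path has power at most $1/2$ against some path obtained from it by setting $\theta(i)=\theta^\delta$ on an interval of length $m$.

If $\delta\ge n^{-1/2+\eta}$ for a fixed $\eta>0$, this lower bound has the same order as $m_\delta$. Allowing arbitrary parameter change under the null thus costs only a constant factor.

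**Theorem 3.8 (The assumptions).**

1. There is $\delta_0>0$ such that the following holds. Let $\theta\in\Theta$ have persistence in $(1,1+\delta_0]$. Start the GARCH process with constant parameter $\theta$ from $X_i=0$ and $\sigma_i^2=\alpha_0/\mathcal B_\theta(1)$ for $i\le0$. This process also satisfies (1), with the same $\sigma_i$ and $\zeta_i$, for positive $\mathcal F_{i-r-s}$-measurable coefficients of persistence exactly one.
2. The law of any Gaussian GARCH process is a mixture of laws (1) with nonrandom coefficients, persistence zero and i.i.d. innovations of kurtosis one.

Thus, if the delay in (A3) is shortened by one step, or if (A2) is dropped, no test of (2) has power above its level against these explosive processes, at any sample size.

## 4. Conclusion

Persistence above one can be separated from arbitrary change in stable parameters, for GARCH models of every order. The required length of the explosive period is of order $\delta^{-2}\log n$, as it is when the null is completely known.

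Three limitations remain. First, the constants are determined by the proofs and have not been optimized, so a practical version will need sharper values. Second, we claim no power against explosive periods that contain no steady interval of length $m_\delta$. Third, we show that some information on the kurtosis is necessary, but not that the accuracy of order $\delta$ used here is necessary.

## 5. Technical proofs and lemmata

### 5.1 The block statistic

**Proof of Theorem 3.2.** All expectations are conditional on $\mathcal F_\tau$. Put $\xi_j=\zeta_{\tau+j}^2$ and $|x|^2=\sum_{j=1}^Lx_j^2$. The variables $v_j,g_j,u_j$ are $\mathcal F_{\tau+j-1}$-measurable, and

$$e_j=u_j+v_j(\xi_j-1). \tag{8}$$

*Step 1: preliminary bounds.* Every term in the recursion for $h_{\tau+1}$ is nonnegative, and the entries of $\theta$ are bounded away from zero. So the intercept and all lagged values entering (4) from before the block are at most $Ch_{\tau+1}$. Also $\bar g_1=1$ and $\bar g_j\ge\alpha_1\bar g_{j-1}$. Therefore

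$$
g_j\le C\Big(1+\sum_{l<j}x_l\Big),\qquad c\le\bar g_j\le C,\qquad c\le V_j\le C. \tag{9}
$$

The matrix $\mathbf Y=(Y_0,\dots,Y_{L-1})$ is bounded and has first row $(1,0,\dots,0)$. Its last $L-1$ columns are continuous in $\theta$. By Lemma 5.1 and compactness, $\mathbf Y^{-1}$ and the $d_j$ are bounded. In particular,

$$|\Lambda|+|Q|\le C(1+|x|^2). \tag{10}$$

By (A3), the true coefficients on the block are $\mathcal F_\tau$-measurable. Iterating (1) writes $x_j$ as a combination of products of distinct $\xi_l$, with nonnegative $\mathcal F_\tau$-measurable weights. Each product has mean one and fourth moment at most $K^L$. Minkowski's inequality gives

$$\mathbb Ex_j^4\le K^L(\mathbb Ex_j)^4<\infty. \tag{11}$$

*Step 2: the penalty.* Let $q_j=x_j^2-\mu(2x_jg_j-g_j^2)$. By (9) there is $C_0\ge1$ with

$$q_j\ge\tfrac12x_j^2-2\mu^2g_j^2\ge\tfrac12x_j^2-C_0\Big(1+\sum_{l<j}x_l^2\Big).$$

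Choose $\vartheta=1/(4LC_0)$. In the resulting lower bound for $Q$, the coefficient of $x_l^2$ is at least $\vartheta^{l-1}/4$. Hence

$$Q\ge c|x|^2-C. \tag{12}$$

Conditioning each $q_j$ on $\mathcal F_{\tau+j-1}$ gives

$$D=\sum_{j=1}^L\vartheta^{j-1}\,\mathbb E\big[\mu u_j^2+(\mu_4(\tau+j)-\mu)v_j^2\big]. \tag{13}$$

All terms are nonnegative. From (9), (12) and (13),

$$
\mathbb Eu_j^2+\mathbb E[(\mu_4(\tau+j)-\mu)v_j^2]\le CD,\qquad 
\mathbb E[x_j^2+g_j^2+v_j^2]\le C(1+D). \tag{14}
$$

*Step 3: second moments for small $D$.* Suppose $D\le1$. By (8), (14) and the Cauchy–Schwarz inequality,

$$\mathbb Ee_j=\mathbb Eu_j=O(\sqrt D),\qquad \mathbb Ee_le_j=\mathbb Ee_lu_j=O(\sqrt D)\quad(l<j).$$

Moreover,

$$
\begin{aligned}
\mathbb Ee_j^2&=\mathbb E[u_j^2+(\mu_4(\tau+j)-1)v_j^2]=(\mu-1)\mathbb Eg_j^2+O(\sqrt D)\\
&=(\mu-1)\Big(\bar g_j^2+\sum_{l<j}\psi_{j-l}^2\mathbb Ee_l^2\Big)+O(\sqrt D).
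\end{aligned}
$$

By induction, $\mathbb Ee_j^2=V_j+O(\sqrt D)$. The second moment matrix of $(1,e_1,\dots,e_{L-1})'$ is therefore $\operatorname{diag}(1,V_1,\dots,V_{L-1})+O(\sqrt D)$.

Put $w=\sum_{j<L}d_je_j/V_j$. Since $Y=\mathbf Y(1,e_1,\dots,e_{L-1})'$, there is a constant $D_0\in(0,1]$ such that, for $D\le D_0$,

$$\lambda_{\min}(\mathbb EYY')\ge c,\qquad \mathbb E[wY]=H+O(\sqrt D),\qquad\mathbb Ew^2\le C. \tag{15}$$

*Step 4: the bias is of second order.* Let $\Delta$ be $\theta(\tau+L)-\theta$ with its first entry divided by $h_{\tau+1}$. It is $\mathcal F_\tau$-measurable. Writing $\Delta_k^\beta$ for its last $s$ entries, (1) and (4) give

$$u_L-\sum_k\beta_ku_{L-k}=\Delta'Y+\sum_k\Delta_k^\beta u_{L-k}. \tag{16}$$

All indices here lie inside the block. Take $L^2$ norms and use (14) and (15) to obtain

$$c|\Delta|\le C\sqrt D+C|\Delta|\sqrt D.$$

After decreasing $D_0$, this yields $|\Delta|\le C\sqrt D$. Now multiply (16) by $w$ and take expectations. By (15),

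$$\mathbb E\Big[w\Big(u_L-\sum_k\beta_ku_{L-k}\Big)\Big]=H'\Delta+O(D).$$

By (8), $\mathbb Ee_ju_i=\mathbb Ee_je_i$ for $j<i$, while $\mathbb Ee_ju_i=\mathbb Eu_ju_i=O(D)$ for $j\ge i$. So the left side equals $\mathbb E\Lambda+O(D)$. As the first entry of $H$ vanishes,

$$|H'\theta+\mathbb E\Lambda-\pi(\tau+L)|\le CD\qquad(D\le D_0). \tag{17}$$

*Step 5: conclusion.* For $D>D_0$, (10) and (14) give

$$|H'\theta+\mathbb E\Lambda|\le CD. \tag{18}$$

Since $\pi(\tau+L)\ge0$, in both cases $H'\theta+\mathbb E\Lambda\le\pi(\tau+L)+CD$. This proves assertion 1 for all large $\Gamma$.

By (10) and (12), $T$ is bounded above once $\Gamma$ is large. Fix such a $\Gamma$. Then (10), (11) and (14) give $\mathbb ET^2\le C(1+D)^2$, which proves assertion 2.

In assertion 3, $\pi(\tau+L)$ is bounded, so the claim follows from (17) and (18). The last statement follows from (13) and (17). ∎

### 5.2 Proofs for the confidence bounds

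**Proof of Theorem 3.3.** Fix an admissible $I$, a pair $(\theta,\nu)$, and $\mu\in\mathcal M_\ell$ with $\mu\le\mu_4$. Write $\lambda=\lambda_I$. Let $\pi_b$ be the value of $\pi$ at the end of block $b$. By (A3) it is known at the start of that block.

By Theorem 3.2, Lemma 5.2(i) applies conditionally to $T_b$, with $p=\pi_b$ and $q=D$. Successive conditioning gives

$$\mathbb E\exp\Big\{\lambda\sum_{b=1}^N([T_b]_\lambda-\pi_b)-2A^2\lambda^2N\Big\}\le1.$$

By Markov's inequality, outside an event of probability $e^{-y_I}$,

$$\frac1N\sum_b[T_b]_\lambda\le\frac1N\sum_b\pi_b+(2A^2+1)\lambda.$$

At most $k$ windows have right endpoint $k$. A union bound over windows, working variances and grid values of $\mu$ bounds the total error probability by $\sum_ka/(4k^2)<a$. ∎

**Proof of Theorem 3.4.** Take $t$, $I$, $h$, $M_i$ and $\rho_*$ from Lemma 5.3, and condition on $\mathcal F_t$. Since $m\ge Cy$, the window $I$ is admissible, and $\lambda=\lambda_I\le C\sqrt{y/m}$. Fix $\mu\in\mathcal M_\ell$ with $\mu\le\mu_4$.

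For the $b$th block $(\tau,\tau+L]$, let $\chi_b$ be the indicator of the $\mathcal F_\tau$-measurable event $\{M_\tau\le\rho_*\}$. On this event, Lemma 5.3(i) gives $|u_j|\le C\rho_*g_j\le g_j$ throughout the block.

Together with (9) and $\mathbb E[x_j^2|\mathcal F_\tau]\le\sqrt K\,\mathbb E[v_j^2|\mathcal F_\tau]$, this shows inductively that the conditional second moments of $g_j$ and $v_j$ are bounded. By (13),

$$D\le D_*:=C\big(\sqrt{y/m}+\mu_4-\mu\big)\le C\qquad\text{when }\chi_b=1.$$

Assertions 2 and 3 of Theorem 3.2 and Lemma 5.2(ii) now imply

$$\mathbb E\Big[\exp\sum_b\chi_b\big\{\lambda(\pi_b-[T_b]_\lambda-CD_*)-C\lambda^2\big\}\,\Big|\,\mathcal F_t\Big]\le1.$$

By Markov's inequality and a union bound, the exponent is at most $y_I$ for all these $\mu$, except with probability $a/4$. By Lemma 5.3(ii), all $\chi_b$ equal one, except with probability $a/4$. On the remaining event,

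$$\frac1N\sum_b[T_b]_\lambda\ge\min_{i\in E}\pi(i)-CD_*-C\lambda.$$

Rounding $\mu$ down changes it by at most $1/\ell$. The claim follows from (6). ∎

**Proof of Theorem 3.5.** Put $R_i=\sigma_i^2/h_i$, which is $\mathcal F_{i-1}$-measurable. For $\mu\le\mu_4$ we have $W_i(\mu)\le K$ and

$$
\mathbb E[W_i|\mathcal F_{i-1}]=-\mu(R_i-1)^2-(\mu_4-\mu)R_i^2,\qquad
\mathbb E[W_i^2|\mathcal F_{i-1}]\le C(1+R_i^4). \tag{19}
$$

*Upper bound.* Let $\mu^*$ be $\mu_4$ rounded down to $\mathcal M_\ell$. Apply Lemma 5.3 to the steady interval of length $m_0$, and use the window and working variance it provides. When $|R_i-1|\le\rho_*$, (19) shows that $W_i(\mu^*)$ has bounded conditional second moment, and conditional mean at least

$$-C(\rho_*^2+1/\ell)\ge-C\lambda.$$

Apply Lemma 5.2(ii) with the predictable indicators of $\{|R_i-1|\le\rho_*\}$, as in the preceding proof. With probability at least $1-a/2$, the average of $[W_i(\mu^*)]_\lambda$ is at least $-C\lambda$. Let $\Gamma'$ be this constant. Then $\mu^*$ satisfies (7), so $\hat\mu\le\mu_4$.

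*Lower bound.* For $\mu\le\mu_4$ put $\eta=(\mu_4-\mu)/(2\sqrt K)\le1/2$. Since $R^2\ge\frac12-(R-1)^2$,

$$\mu(R-1)^2+(\mu_4-\mu)R^2\ge(R-1)^2+\eta R^2\ge\tfrac12(R-1)^2+\tfrac12\eta.$$

By (19), Lemma 5.2(i) applies to $W_i(\mu)$ with $p=-\eta/2$, $q=(R_i-1)^2/2$ and a constant depending on $K$ in place of $A$. Its condition on $\lambda$ holds because $m_0\ge Cy$.

Markov's inequality and a union bound show that, with probability at least $1-a/4$,

$$\frac1\ell\sum_{i\in J}[W_i(\mu)]_\lambda\le-\frac{\mu_4-\mu}{4\sqrt K}+C\lambda$$

for all $J$, all $h$ and all grid values $\mu\le\mu_4$. Any such $\mu$ that satisfies (7) thus has $\mu_4-\mu\le C\lambda\le C\sqrt{y/m_0}$. ∎

**Proof of Corollary 3.6.** Theorems 3.3 and 3.4 hold simultaneously in $\mu$, so they apply to $\hat\mu$ on the event of Theorem 3.5. This gives assertion 1.

For assertion 2, apply Theorem 3.4 to the first and the last $m_\delta$ points of $E$. For large $C_1$ its error term is less than $\delta$.

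Under the condition of assertion 3, every flagged window meets $E$. So no flagged window ends before $E$ begins, or begins after $E$ ends. Combining this with assertion 2 proves the claim, and uses at most four events of error probability $a$. ∎

### 5.3 Proofs of the lower bounds

**Proof of Theorem 3.7.** We use the standard second moment argument for an unknown location; see, for example, Arias-Castro, Donoho and Huo (2005).

Divide the last $B(m+L)$ times into $B$ slots of length $m+L$. Under the null path, let $\theta(i)=(1,0,\dots,0)'$ on the first $L$ times of each slot, and $\theta(i)=\theta^\circ$ elsewhere. The $b$th alternative uses $\theta^\delta$ on the last $m$ times of slot $b$.

The first $L$ steps of a slot erase the past. So the likelihood ratios $Z_1,\dots,Z_B$ depend on separate slots, and under the null they are independent with mean one.

Let $v_i^\circ$ and $v_i^\delta$ be the two conditional variances in a slot, evaluated on the same data. On its last $m$ times,

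$$v_i^\delta-v_i^\circ=\delta X_{i-1}^2+\sum_k\beta_k^\circ(v_{i-k}^\delta-v_{i-k}^\circ).$$

By induction, $1\le v_i^\delta/v_i^\circ\le1+\epsilon$, where $\epsilon=\delta/\alpha_1^\circ\le1/2$.

For $0\le u\le1/2$, the likelihood ratio of $N(0,1+u)$ to $N(0,1)$ has second moment $(1-u^2)^{-1/2}\le e^{u^2}$. Successive conditioning gives $\mathbb E_0Z_b^2\le e^{m\epsilon^2}$. By the Cauchy–Schwarz inequality, the average power of a test $\phi$ of level $a$ is

$$
\mathbb E_0\Big[\phi\,\frac1B\sum_bZ_b\Big]\le\Big\{a\Big(1+\frac{e^{m\epsilon^2}}B\Big)\Big\}^{1/2}\le(a+1/8)^{1/2}\le\frac12 .\qquad∎
$$

**Proof of Theorem 3.8.** For assertion 1, write the persistence as $1+\delta$ and drop the subscript $\theta$. For small $\delta$, $\mathcal B(1)=\mathcal A(1)-\delta\ge c$.

Let $\mathsf B$ be the backshift operator and $U_i=\mathcal B(\mathsf B)^{-1}X_i^2$. This is a finite sum with nonnegative coefficients, so $U_i\ge0$. With the given initial values, for all $i$,

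$$X_i^2=\mathcal B(\mathsf B)U_i,\qquad\sigma_i^2=\alpha_0/\mathcal B(1)+\mathcal A(\mathsf B)U_i.$$

By Lemma 5.1 there are $P=\sum_{j=1}^rP_jz^j$ and $S=\sum_{k=1}^sS_kz^k$ with $P\mathcal B+S\mathcal A=z^{r+s}$. Their coefficients are bounded on $\Theta$ by compactness. Hence

$$P(\mathsf B)X_i^2+S(\mathsf B)\sigma_i^2=U_{i-r-s}+S(1)\alpha_0/\mathcal B(1). \tag{20}$$

Evaluating the polynomial identity at $z=1$ gives

$$\mathcal A(1)\{P(1)+S(1)\}=1+\delta P(1).$$

For small $\delta$, therefore, $\eta=\delta/\{P(1)+S(1)\}$ lies in $(0,C\delta]$. Define

$$
\alpha_j(i)=\alpha_j-\eta P_j,\qquad\beta_k(i)=\beta_k-\eta S_k,\qquad
\alpha_0(i)=\alpha_0\Big(1+\frac{\eta S(1)}{\mathcal B(1)}\Big)+\eta U_{i-r-s}.
$$

These coefficients are $\mathcal F_{i-r-s}$-measurable, are positive for small $\delta$, and have persistence one. By (20) they reproduce $\sigma_i^2$.

For assertion 2, condition on the whole sequence $(|X_i|)$. The signs are then i.i.d. and symmetric. The conditional law is (1) with $\zeta_i=\operatorname{sign}X_i$ and $\theta(i)=(X_i^2,0,\dots,0)'$. ∎

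### 5.4 Technical lemmata

The first lemma is a finite form of the usual identifiability argument for GARCH models.

**Lemma 5.1.** Let $\theta\in\Theta$, and let $\mathcal P_k$ be the space of polynomials of degree at most $k$ without constant term. The map $(P,S)\mapsto P\mathcal B_\theta+S\mathcal A_\theta$ is a bijection from $\mathcal P_r\times\mathcal P_s$ to $\mathcal P_{r+s}$. Moreover, $Y_1,\dots,Y_{L-1}$ form a basis of $\{0\}\times\mathbb R^{r+s}$.

*Proof.* Suppose that $P\mathcal B_\theta+S\mathcal A_\theta=0$. By coprimality $\mathcal A_\theta$ divides $P$. Since $\deg\mathcal A_\theta=r$, we get $P=t\mathcal A_\theta$ for a scalar $t$, and then $S=-t\mathcal B_\theta$. Comparing constant terms gives $t=0$. The map is thus injective, and the dimensions agree.

Identify $(P,S)$ with its vector of coefficients, preceded by a zero. Its inner product with $Y_j$ is the coefficient of $z^{L-j}$ in

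$$\frac{P\mathcal B_\theta+S\mathcal A_\theta}{\mathcal B_\theta-\mathcal A_\theta}.$$

If these inner products vanish for $j=1,\dots,L-1$, the numerator is divisible by $z^{r+s+1}$. It is then zero, and so $P=S=0$. ∎

**Lemma 5.2 (Truncation).**

(i) Let $A\ge1$, $p\ge-A$ and $q\ge0$. Suppose that $W\le A$, $\mathbb EW\le p-q$ and $\mathbb EW^2\le A^2(1+q)^2$. Then, for $0<\lambda\le1/(72A^3)$,

$$\mathbb Ee^{\lambda[W]_\lambda}\le e^{\lambda p+2A^2\lambda^2}.$$

(ii) For every square integrable $W$ and every $\lambda>0$,

$$\mathbb Ee^{-\lambda[W]_\lambda}\le e^{-\lambda\mathbb EW+\lambda^2\mathbb EW^2}.$$

*Proof.* The increasing function $\varphi(z)=\max(e^z,e^{-1})$ satisfies $\varphi(z)\le1+z+z^2$ for $z\le1$.

(i) We have $e^{\lambda[W]_\lambda}=\varphi(\lambda W)$. The claim is trivial if $p\ge A$, so let $p<A$. If $q\le1/(18A^2\lambda)$, then

$$\mathbb E\varphi(\lambda W)\le1+\lambda(p-q)+2A^2\lambda^2(1+q^2)\le1+\lambda p+2A^2\lambda^2.$$

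Otherwise $q\ge1$ and $\lambda'=1/(18A^2q)<\lambda$. Since $W-A\le0$,

$$\varphi(\lambda W)\le e^{\lambda A}\varphi(\lambda'(W-A)).$$

Here $\mathbb E(W-A)\le-q$ and $\mathbb E(W-A)^2\le9A^2q^2$. Consequently,

$$\mathbb E\varphi(\lambda W)\le e^{\lambda A}\Big(1-\frac1{36A^2}\Big)\le e^{-\lambda A}\le e^{\lambda p}.$$

(ii) Apply $e^z\le1+z+z^2$ to $z=-\lambda[W]_\lambda\le1$, and use $[W]_\lambda\ge W$ and $|[W]_\lambda|\le|W|$. ∎

**Lemma 5.3 (Tracking the variance).** Let Assumption 3.1 hold. Let $E$ be steady, of length $m\ge Cy$, and put $\ell=L\lfloor m/(2L)\rfloor$. There are a stopping time $t$ such that $I=(t,t+\ell]\subset E$ is a window, and an $\mathcal F_t$-measurable choice of $h\in\mathcal H_I$, with the following properties. Put $\rho_i=|\sigma_i^2/h_i-1|$, taken to be infinite if $h_i=0$, and $M_i=\max_{0\le k<s}\rho_{i-k}$.

(i) For $i\in I$, if $M_{i-1}\le1$ then $M_i\le M_{i-1}+C\varepsilon_m$.

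(ii) With probability at least $1-a/4$, we have $M_i\le\rho_*:=C(y/m)^{1/4}$ for $t\le i\le t+\ell$.

*Proof.* By the Paley–Zygmund inequality, $\mathbb P(\zeta_i^2\ge1/2|\mathcal F_{i-1})\ge1/(4\sqrt K)$. By Markov's inequality there is therefore a constant $z_0$ with

$$\mathbb P(1/2\le\zeta_i^2\le z_0|\mathcal F_{i-1})\ge1/(8\sqrt K).$$

Split $E$ into consecutive groups of $2L$ times, ignoring a remainder. Call a group *good* if all its squared innovations lie in $[1/2,z_0]$. Given the past, each group is good with probability at least $c$. For $b=\lceil Cy\rceil$, let $\mathcal G$ be the event that every $b$ consecutive groups include a good one. Then

$$\mathbb P(\mathcal G^c)\le n(1-c)^b\le a/4.$$

Let $t$ be the end of the first good group among the first $b$, or the end of group $b$ if there is none. Since $m\ge Cy$, it lies in the first half of $E$, and so $I\subset E$.

Choose $\theta$ in the net within $1/\ell$ of $\theta^*$. If the group ending at $t$ is good, choose $\nu_k$ within $1/\ell$ of $\zeta_{t+1-k}^{-2}$; otherwise take $\nu_k=1$. As $1/\ell\le C\varepsilon_m$, we have $|\theta(i)-\theta|_\infty\le C\varepsilon_m$ on $I$, and $M_t\le C\varepsilon_m$ on $\mathcal G$.

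Suppose that $M_{i-1}\le1$. Since the entries of $\theta$ are bounded below,

$$1+\sum_jX_{i-j}^2+\sum_k\sigma_{i-k}^2\le Ch_i.$$

Subtracting (4) from (1) therefore gives

$$\rho_i\le C\varepsilon_m+\Big(1-\frac{\alpha_1X_{i-1}^2}{h_i}\Big)M_{i-1}. \tag{21}$$

This proves (i).

Now let $(j,j+2L]\subset I$ be a good group with $M_j\le1/4$. By (i), $\rho_l\le1/2$ on this group. For $l$ in the group it follows that $ch_l\le X_l^2\le Ch_l$ and $h_{l+1}\ge\alpha_1X_l^2\ge ch_l$.

For $i$ in the second half of the group, all lags in (4) lie in the group, and $\alpha_0\le h_{i-1}$. Hence $h_i\le Ch_{i-1}\le CX_{i-1}^2$. So the factor in (21) is at most $1-c$ at $L\ge s$ consecutive times, which yields

$$M_{j+2L}\le(1-c)M_j+C\varepsilon_m.$$

On $\mathcal G$, part (i) shows that $M$ increases by at most $Cb\varepsilon_m$ between successive good groups. Induction over these groups gives

$$M_i\le Cb\varepsilon_m\le C(y/m)^{1/4}.$$

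For $m\ge Cy$ this bound is below $1/4$, so the conditions used in the induction hold throughout. ∎

## References

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51, 2402–2425.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32, 528–551.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31, 307–327.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148–1185.

Chan, N. H. and Ng, C. T. (2009). Statistical inference for non-stationary GARCH(p,q) models. *Electron. J. Statist.* 3, 956–992.

Clark, P. K. (1973). A subordinated stochastic process model with finite variance for speculative prices. *Econometrica* 41, 135–155.

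Dahlhaus, R. and Subba Rao, S. (2006). Statistical inference for time-varying ARCH processes. *Ann. Statist.* 34, 1075–1114.

Diebold, F. X. (1986). Modeling the persistence of conditional variances: a comment. *Econometric Rev.* 5, 51–56.Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Francq, C. and Zakoïan, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. *Econometrica* 80, 821–861.

Hillebrand, E. (2005). Neglecting parameter changes in GARCH models. *J. Econometrics* 129, 121–138.

Horváth, L., Trapani, L. and Wang, S. (2024). Sequential monitoring for explosive volatility regimes. arXiv:2404.17885.

Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. *Econometric Theory* 20, 1203–1226.

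Karmakar, S., Richter, S. and Wu, W. B. (2022). Simultaneous inference for time-varying models. *J. Econometrics* 227, 408–428.

Kristensen, D. and Linton, O. (2006). A closed-form estimator for the GARCH(1,1) model. *Econometric Theory* 22, 323–337.

Lamoureux, C. G. and Lastrapes, W. D. (1990). Persistence in variance, structural change, and the GARCH model. *J. Bus. Econom. Statist.* 8, 225–234.

Mikosch, T. and Stărică, C. (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Rev. Econom. Statist.* 86, 378–390.

Richter, S., Wang, W. and Wu, W. B. (2018). A supreme test for periodic explosive GARCH. arXiv:1812.03475.

Richter, S., Wang, W. and Wu, W. B. (2023). Testing for parameter change epochs in GARCH time series. *Econometrics J.* 26, 467–491.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.
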